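# Total Variation between Large Gaussian Gram Matrices and the Optimality of Moment Methods for Weak Dynamic Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectra of the symmetrized auto-cross covariance matrices of an $N\times T$ data matrix $X$ depend on it only through $X^*X$. Let $X$ be centered Gaussian with a well-conditioned but otherwise arbitrary covariance, and let $T$ be at most a small constant multiple of $N$. We bound the total variation distance between two laws of $X^*X$, from above and below, by their cumulants of order at most $1+\log N$.

For Gaussian dynamic factor models with bounded lag, bounded loading norms and any number of factors, this determines up to a constant factor the sample size, capped at $N$, that separates any two models up to rotation. It also shows that, for $T\le N$, one moment-based confidence set is optimal for every rotation-invariant parameter, up to a constant factor in sample size and a factor 2 in accuracy. We apply these results to the lag and the number of factors.

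## 1 Introduction

Let $R_1,\dots,R_T$ be observations from the dynamic factor model
$$R_t=\sum_{i=0}^q\Lambda_iF_{t-i}+e_t.\tag{1.1}$$
The $\Lambda_i$ are non-random $N\times k$ matrices, and the $F_t$ and $e_t$ are independent standard Gaussian vectors. The data may be real or complex, and complex Gaussians are always circular. When $N$ and $T$ are comparable, inference on $k$ and $q$ has been based on the symmetrized auto-cross covariance matrices
$$\Phi_N(\tau)=\frac1{2T}\sum_{t\le T-\tau}(R_tR_{t+\tau}^*+R_{t+\tau}R_t^*).$$

For pure noise, Jin et al. (2014) found their limiting spectral distribution (LSD), and Wang et al. (2015) found the limits of the extreme eigenvalues. Bai et al. (2015) used these results to estimate $k$ and $q$ when the factors create outliers. Liu, Aue and Paul (2015) and Bhattacharjee and Bose (2016) obtained LSDs for linear processes. Namdari, Aue and Paul (2025) inverted such limits when the coefficient matrices commute. These works analyze particular statistics. We ask how much all statistics of this kind can reveal.

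Bai and Wang (2014) rederived the LSD from the representation $\Phi_N(\tau)=XC_\tau X^*/T$, where $X=(R_1,\dots,R_T)$ and $C_\tau$ is a band matrix. This representation shows that the spectrum of every polynomial in the $\Phi_N(\tau)$ is a function of the Gram matrix
$$G=X^*X .$$
So is every other statistic invariant under rotations $X\mapsto OX$, with $O$ orthogonal or unitary.

For two models $A$ and $B$, let $\mathrm{TV}_T(A,B)$ be the total variation distance between their laws of $G$. If $O$ is an independent Haar rotation, the law of $OX$ given $G$ does not depend on the model. Hence $\mathrm{TV}_T(A,B)$ is also the distance between the two laws of $OX$. It therefore limits every procedure, invariant or not, when the orientation of the loadings is unknown.

This distance is understood in special cases. Onatski, Moreira and Hallin (2013, 2014) treated independent observations with finitely many spikes against white noise. Li, Nguyen and Woodruff (2014) bounded it for particular pairs, in a study of Schatten norms. A normal approximation is of little help, because even a white Wishart matrix is close to Gaussian only when $N\gg T^3$ (Jiang and Li, 2015; Bubeck et al., 2016). Chételat and Wells (2019) gave corrected approximations for white Wishart matrices when $T\le N^{1-\delta}$.

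Our first theorem needs neither independence nor stationarity, and it allows $T$ proportional to $N$. Put
$$d_\ell^2=\frac1{\ell!}\sum_{s_1,t_1,\dots,s_\ell,t_\ell}\big|\mathrm{cum}_B(G_{s_1t_1},\dots,G_{s_\ell t_\ell})-\mathrm{cum}_A(G_{s_1t_1},\dots,G_{s_\ell t_\ell})\big|^2,$$
$$\sigma(x)^2=\sum_{\ell=1}^{L}\frac{d_\ell^2}{x^\ell},\qquad L=1+\lfloor\log N\rfloor .$$

**Theorem 1.1.** *For each $\kappa\ge1$ there is a constant $C$ with the following property. Assume:*

(a) *Under both $A$ and $B$, the $N\times T$ matrix $X$ is centered Gaussian.*

(b) *Under both, the covariance matrix of its $NT$ entries has all eigenvalues in $[1,\kappa]$.*

(c) *$T\le N/C$.*

*Then*
$$1-2e^{-\sigma(CN)}\ \le\ \mathrm{TV}_T(A,B)\ \le\ C\sigma(N/C)+C/N .$$

For model (1.1) the answer is explicit. Let $\mathcal M$ be the class of models (1.1) with
$$1+\sup_{|z|=1}\Big\|\sum_{i=0}^q\Lambda_iz^i\Big\|^2\le\kappa .$$
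Here $k$ is unrestricted and $q$ is an upper bound for the lag. Write $\Gamma_h=\mathrm E R_{t+h}R_t^*$. These matrices need not commute. For a word $w=(h_1,\dots,h_\ell)$ with $|h_j|\le q$, set $|w|=\ell$ and
$$t_w=\mathrm{tr}(\Gamma_{h_1}\cdots\Gamma_{h_\ell}),\qquad \Delta_w=t_w(B)-t_w(A),\qquad T^*(A,B)=\frac{N}{\max\{1,\ \sup_w|\Delta_w|^{2/|w|}\}} .$$

**Theorem 1.2.** *Assume that $A,B\in\mathcal M$ and $T\le N$. With $C$ depending only on $\kappa$ and $q$,*
$$1-C\,\frac{T^*}{T}\ \le\ \mathrm{TV}_T(A,B)\ \le\ C\sqrt{\frac T{T^*}},$$
*where the lower bound requires $T\ge2q+1$.*

Thus $T^*$ is, up to a constant factor, the sample size that separates $A$ from $B$, as long as that size lies between $2q+1$ and $N$. A single trace is enough to attain it.

The traces are easy to estimate. Let $m=\lfloor T/(2q+1)\rfloor$, $a_j=(j-1)(2q+1)+1$ and $h^\pm=\max(\pm h,0)$. Put $\hat\Gamma_h^{(j)}=R_{a_j+h^+}R_{a_j+h^-}^*$ for $j\le m$. For $\ell\le m$, let $\hat t_w$ be the average of
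$$\mathrm{tr}\big(\hat\Gamma^{(j_1)}_{h_1}\cdots\hat\Gamma^{(j_\ell)}_{h_\ell}\big)$$
over distinct $j_1,\dots,j_\ell$. This is a lagged version of the cycle statistic of Li, Nguyen and Woodruff (2014) and Kong and Valiant (2017). Define
$$\mathcal C_\lambda=\big\{B\in\mathcal M:\ |\hat t_w-t_w(B)|\le(\lambda N/T)^{|w|/2}\ \text{ for all }|w|\le m\big\}.$$

**Theorem 1.3.** *There are constants $C,C'$, depending only on $\kappa$ and $q$, with the following property. Assume:*

(a) *$\Theta\subset\mathcal M$ is closed under rotations, and $\theta$ is a rotation-invariant map from $\Theta$ to a metric space.*

(b) *Some estimator based on $T_0\ge1$ observations is within distance $\eta$ of $\theta(A)$ with probability at least $2/3$, for every $A\in\Theta$.*

(c) *$0<\delta<1$ and $CT_0/\delta\le T\le N$.*

*Then under every $A\in\Theta$, with probability at least $1-\delta$, the set $\mathcal C_{C'/\delta}\cap\Theta$ contains $A$, and each of its members $B$ has $\theta(B)$ within $2\eta$ of $\theta(A)$.*

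The set $\mathcal C_\lambda$ depends on neither $\Theta$ nor $\theta$, and $\theta$ need not be continuous. The closest result in spirit that we know is the canonical tester of Valiant (2011) for symmetric properties of discrete distributions.

As an application, we return to the two orders of the model, in a range where the factors need not create outliers.

**Theorem 1.4.** *Fix $q\ge1$ and $0<a<b$. There is $C=C(q,a,b)$ with the following property. Assume:*

(a) *$k_0\ge1$ is an integer with $2k_0(q+1)\le N$.*

(b) *$\Theta$ consists of the models (1.1) with lag $q'\le q$ and $k_0\le k\le2k_0$ for which $\Lambda^*\Lambda$ has all eigenvalues in $[a,b]$, where $\Lambda=(\Lambda_0,\dots,\Lambda_{q'})$.*

(c) *$c=N/T\ge C$.*

*Then $q'$ can be identified with probability at least $2/3$, uniformly on $\Theta$, if $c\le k_0/C$, and cannot if $c\ge Ck_0$. Moreover,*
$$C^{-1}k_0^{\,1-C/\log c}\ \le\ \inf_{\hat k}\sup_\Theta \mathrm E|\hat k-k|\ \le\ Ck_0^{\,1-1/(C\log c)} .$$

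So the lag needs about $N/k_0$ observations. A vanishing relative error for $k$ needs $Nk_0^{-o(1)}$.

*Remark 1.1.* Our constants are not sharp, so the theorems do not locate phase transitions. They do not cover non-Gaussian data or loadings of unbounded norm. We make no claim that $\mathcal C_\lambda$ can be searched efficiently.

For the upper bound in Theorem 1.1, we split off an independent Gaussian component from $G$. We then treat the ratio of the two characteristic functions as a Fourier multiplier. That ratio can be exponentially large, and a holomorphic cutoff is used to control it. The lower bound uses subharmonicity.

## 2 Notation

We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean (Frobenius) norm. The constants $C$ and $\varepsilon>0$ may change from line to line. Through Section 4 they depend only on $\kappa$.

Let $\mathcal H$ be the real Euclidean space of $T\times T$ real symmetric or Hermitian matrices, according to the type of data. Let $Z$ be a standard circular Gaussian element of $\mathcal H_c=\mathcal H+i\mathcal H$. For a holomorphic polynomial $P$ on $\mathcal H_c$, put $\|P\|_2^2=\mathrm E|P(Z)|^2$. In orthonormal coordinates the monomials $z^\alpha$ are orthogonal, with squared norm $\alpha!$. Hence, for $P,P'$ homogeneous of degree $\ell$,
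$$\mathrm E|\nabla P(Z)|^2=\ell\|P\|_2^2,\qquad |P(\partial)P'|\le\|P\|_2\|P'\|_2.\tag{2.1}$$

**The generating function.** Regard $X$ as a real vector and write $X=K\xi/\sqrt2$, with $\xi$ real standard Gaussian and $\|K\|^2\le2\kappa$. For $S\in\mathcal H$, let $\mathsf S$ be the real matrix of the map $X\mapsto XS$, and set $M(S)=K^{\top}\mathsf SK$. Extend $M$ complex linearly to $\mathcal H_c$. Then
$$\mathrm{tr}\,SG=\tfrac12\xi^\top M(S)\xi,\qquad \phi(S):=\mathrm Ee^{\mathrm{tr}\,SG}=\det(I-M(S))^{-1/2}.$$
For $S\in\mathcal H_c$, for $E\in\mathcal H$ with singular values $s_i$, and for $p\ge1$,
$$\|M(S)\|\le4\kappa\|S\|,\qquad \mathrm{tr}\,(M(E)^2)^{p/2}\le2N(2\kappa)^p\sum_is_i^p.\tag{2.2}$$
On the tube $\{U+iY:\|U\|\le1/(4\kappa)\}$, the Hermitian part of $M$ has norm at most $1/2$, so $\|(I-M)^{-1}\|\le2$. The function
$$\Psi=\log\phi_B-\log\phi_A$$
is holomorphic there. Its homogeneous Taylor terms are
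$$\Psi_\ell=\frac1{2\ell}\big(\mathrm{tr}\,M_B^\ell-\mathrm{tr}\,M_A^\ell\big),$$
and the definition of cumulants gives $\|\Psi_\ell\|_2=d_\ell$.

**Gaussian inequalities.** We use three standard facts.

(G1) If $X$ is a centered $N\times T$ Gaussian matrix with covariance at most $I$, then $\mathrm P(\|X\|>C(\sqrt N+\sqrt T+t))\le e^{-t^2}$ for $t\ge0$.

(G2) Let $f,g$ be real locally Lipschitz functions of a standard Gaussian vector, with $f$ integrable. Then $\mathrm Ee^{f-\mathrm Ef}\le\mathrm Ee^{|\nabla f|^2}$. If $g$ is $\frac12$-Lipschitz, then $\mathrm Ee^{g^2}\le e^{2\mathrm Eg^2}$ (Bobkov and Götze, 1999, Section 2).

(G3) A polynomial $P$ of degree $\ell$ in Gaussian variables satisfies $\mathrm E|P|^4\le9^\ell(\mathrm E|P|^2)^2$ (Janson, 1997, Chapter 5).

Given parameters $n,r>0$, a random $S$ will always mean
$$S=Z/\sqrt n=U+iY,$$
where $U$ and $Y$ are independent $N(0,I/2n)$ elements of $\mathcal H$. Let $\Omega=\{\|S\|\le r\}$, and let $\mathrm E_\Omega$ denote expectation given $\Omega$. This conditional law is invariant under $S\mapsto e^{i\vartheta}S$. Holomorphic functions therefore have the mean value property under it, and homogeneous terms of different degrees are orthogonal.

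Let $U_r$ be $U$ with its eigenvalues clipped to $[-r,r]$. Clipping is the projection onto a convex set, so it is 1-Lipschitz. Put $D(U)=|U-U_{r/2}|$. By (G1) and (G2), there is an absolute $\varepsilon_0>0$ such that $T\le\varepsilon_0nr^2$ implies
$$\mathrm P(\Omega^c)\le e^{-\varepsilon nr^2},\qquad \mathrm Ee^{nD(U)^2/2}\le e^{n\mathrm ED(U)^2}\le C.\tag{2.3}$$
For the last step we used $D(U)^2\le T(\|U\|-r/2)_+^2$.

**A polynomial inequality.** For each bounded interval $I$ of positive length there is $C_I\ge1$ such that every real-rooted polynomial $P$ of degree at most $d$ satisfies
$$|P(u)|\le\big(C_I(1+u)\big)^d\,\frac1{|I|}\int_I|P|,\qquad u\ge0.\tag{2.4}$$
Indeed, $\exp\big(|I|^{-1}\int_I\log|v-x|\,dv\big)/(1+|x|)$ is positive and continuous in $x$, and tends to 1 at infinity. Also $|u-x|\le(1+u)(1+|x|)$. Multiply over the roots $x$ and apply Jensen's inequality.

## 3 Three Useful Lemmas

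The first lemma finds a Gaussian component in a Wishart matrix. Approximation by Gaussian-divisible laws is an idea from universality proofs (Erdős et al., 2010), although the construction here is different. Let $W_a$ denote a standard $T\times T$ Wishart matrix with $a$ degrees of freedom.

**Lemma 3.1.** *There is an absolute $\varepsilon_1>0$ such that, for $T\le\varepsilon_1N$ and $n=\varepsilon_1N$, the law of $W_{N-T}$ is within $Ce^{-\varepsilon N}$ in total variation of $\nu*\gamma$. Here $\gamma=N(0,2nI)$ on $\mathcal H$, and $\nu$ is a probability measure.*

PROOF. We start with complex data. Let $a=\lfloor N/4\rfloor$ and $p=\lfloor\varepsilon_2N\rfloor$, with $\varepsilon_2$ small and $\varepsilon_1$ much smaller. Let $W=W_a$ have eigenvalues $x_i$. Let $W'$ be an independent $p\times p$ Wishart matrix with $a+p$ degrees of freedom and eigenvalues $y_j$. Set
$$\Pi=\prod_{i\le T,\ j\le p}(2x_i/y_j-1).$$

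For a partition $\lambda$ with at most $T$ rows and $p$ columns, let $s_\lambda$ be the Schur polynomial and $[a]_\lambda=\prod_{(i,j)\in\lambda}(a+j-i)$. The matrix gamma integral (Faraut and Korányi, 1994, Chapters VII and XI) gives, for $S\succeq0$ and $a\ge T$,
$$\mathrm E\big[e^{-\mathrm{tr}\,SW}s_\lambda(W)\big]=\frac{[a]_\lambda\,s_\lambda((I+S)^{-1})}{\det(I+S)^{a}},\qquad \mathrm Es_{\lambda'}(W'^{-1})=\frac{s_{\lambda'}(I_p)}{[a]_\lambda}.$$
Apply the dual Cauchy identity $\prod(1+u_iv_j)=\sum s_\lambda(u)s_{\lambda'}(v)$ before and after taking expectations. The factors $[a]_\lambda$ cancel, and
$$\mathrm E\big[e^{-\mathrm{tr}\,SW}\Pi\big]=\frac{\det(2(I+S)^{-1}-I)^p}{\det(I+S)^a}=\frac{\det(I-S)^p}{\det(I+S)^{a+p}}.$$
This extends to $S\in i\mathcal H$. So the signed measure $\nu_0=\mathrm E[\Pi;W\in\cdot\,]$ has mass 1 and satisfies
$$\nu_0*\mathrm{Law}(W_p-\tilde W_p)=\mathrm{Law}(W_{a+2p}),\tag{3.1}$$
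where $\tilde W_p$ is an independent copy of $W_p$.

We next show that $\nu_0$ is nearly positive. Reweight the joint law of the unordered eigenvalues by $|\Pi|/\mathrm E|\Pi|$, and put $b=a-T$. Given all the others, any one $x_i$ or $y_j$ then has density proportional to $x^be^{-x}|P(x)|$, with $P$ real-rooted of degree at most $3p$.

Put $x=bu$ and $\omega(u)=u-1-\log u$. By (2.4) with $I=[1,1+\delta]$, the density of $u$ is at most
$$\delta^{-1}\big(C_I(1+u)\big)^{3p}e^{-b(\omega(u)-\omega(1+\delta))}.$$
For $|u-1|\ge1/4$ we have $\omega(u)\ge\varepsilon(1+u)$. Choose $\delta$ small and then $\varepsilon_2$ small. With reweighted probability at least $1-Ce^{-\varepsilon N}$, all eigenvalues then lie in $[3b/4,5b/4]$, where $\Pi>0$. Since $\mathrm E\Pi=1$, it follows that $\mathrm E\Pi^-\le Ce^{-\varepsilon N}$. We may therefore replace $\nu_0$ in (3.1) by a probability measure, at a cost of $Ce^{-\varepsilon N}$.

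The matrix $W_p-\tilde W_p$ has the law of the symmetrized cross product $\Xi^*\tilde\Xi+\tilde\Xi^*\Xi$, where $\Xi,\tilde\Xi$ are independent standard $p\times T$ Gaussian matrices. Given $\Xi$, it is Gaussian, and its inner product with $S\in\mathcal H$ has variance $2|\Xi S|^2$. Outside an event of probability $Ce^{-\varepsilon N}$, the least singular value of $\Xi$ is at least $\sqrt p/2$. The conditional covariance is then at least $(p/2)I\succeq 2nI$, so $\gamma$ can be split off. The unused degrees of freedom of $W_{N-T}$ are absorbed into $\nu$.

For real data, take twice the entrywise real part. This sends the complex $W_{a+2p}$ to the real $W_{2a+4p}$, and an isotropic Gaussian to an isotropic Gaussian of larger variance. Since $2a+4p\le N-T$, the same conclusion follows. ∎

The second lemma bounds a Fourier multiplier that is holomorphic only in a narrow tube.

**Lemma 3.2.** *Let $T\le\varepsilon_0nr^2$, after decreasing $\varepsilon_0$ if necessary. Let $f$ be bounded on $\{U+iY:\|U\|\le r\}$ and holomorphic near this set. Then $f(iY)e^{-n|Y|^2}$ is the Fourier transform of some $\nu_f\in L^1(\mathcal H)$, and*
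$$\|\nu_f\|_{L^1}\le C\big(\mathrm E|f(U_r+iY)|^2\big)^{1/2}.$$

PROOF. Put
$$\nu_f(x)=(2\pi)^{-\dim\mathcal H}\int_{\mathcal H}e^{-\mathrm{tr}(V+iY)x+n\,\mathrm{tr}(V+iY)^2}f(V+iY)\,dY.$$
By Cauchy's theorem this is the same for all $V\in\mathcal H$ with $\|V\|\le r$. At $x=2nU$ choose $V=U_r$. Taking absolute values and integrating over $x$ gives
$$\|\nu_f\|_{L^1}\le\mathrm E\big[e^{n|U-U_r|^2}|f(U_r+iY)|\big].\tag{3.2}$$

Condition on the eigenvectors of $U$ and on its clipped eigenvalues, labeled in random order. This fixes $U_r$. Suppose that $j$ eigenvalues were clipped, by amounts $s_1,\dots,s_j>0$. These amounts have conditional density proportional to
$$e^{-n\sum s_i^2}\,e^{-2nr\sum s_i}\,\mathcal V(s),$$
where $\mathcal V$ is the absolute Vandermonde determinant of all the eigenvalues, or its square.

Let $\mathrm E'$ refer to the density proportional to $e^{-2nr\sum s_i}\mathcal V(s)$. By Jensen's inequality, the conditional mean of the weight in (3.2) is
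$$1\big/\mathrm E'e^{-n\sum s_i^2}\le\exp\Big(n\sum_i\mathrm E's_i^2\Big).$$
Under $\mathrm E'$, given the other variables, $u=nrs_i/T$ has density proportional to $e^{-2Tu}|P(u)|$, with $P$ real-rooted of degree at most $2T$. By (2.4) with $I=[0,1]$, this density is at most $(C(1+u)e^{-u})^{2T}$. That is at most $e^{-u}$ once $u$ exceeds an absolute constant. Thus $\mathrm E's_i^2\le C(T/nr)^2$.

Since $j\le4D(U)^2/r^2$, the conditional mean of the weight is at most
$$\exp\big(C(T/nr^2)^2\,nD(U)^2\big)\le e^{nD(U)^2/4}.$$
The Cauchy–Schwarz inequality and (2.3) give the stated bound. Fourier inversion at $V=0$ identifies the transform. ∎

The third lemma yields both the lower bound in Theorem 1.1 and the variance of $\hat t_w$.

**Lemma 3.3.** *Let $T\le N$, and let $X$ be centered Gaussian with covariance at most $\kappa I$. There are $r$ and $C_0$, depending only on $\kappa$, such that the following holds with $n=C_0N$. For every square integrable $g=g(\xi)$, the function $f(S)=\mathrm E[ge^{\mathrm{tr}\,SG}]/\phi(S)$ satisfies*
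$$\mathrm E_\Omega|f(S)|^2\le C\,\mathrm E|g|^2.\tag{3.3}$$
*Every homogeneous polynomial $P$ of degree $1\le\ell\le N$ satisfies*
$$\|P\|_2\le(CN)^{\ell/2}\,\mathrm E_\Omega|P(S)|.\tag{3.4}$$
*In particular, the homogeneous terms of $f$ satisfy $\|f_\ell\|_2^2\le(CN)^\ell\,\mathrm E|g|^2$ for $1\le\ell\le N$.*

PROOF. We take $r$ small, and then $C_0$ so large that $\mathrm P(\Omega^c)\le9^{-N}/8$. By (G3) and the Paley–Zygmund inequality, $|P(S)|^2\ge\frac12\mathrm E|P(S)|^2$ with probability at least $9^{-\ell}/4$. This gives (3.4).

For (3.3), density and Fatou's lemma allow us to take $g$ polynomial. Let $\zeta,\zeta'$ be independent standard circular Gaussian vectors with as many coordinates as $\xi$. The Bargmann transform
$$h(z)=\mathrm E\big[g(\xi)e^{z^\top\xi-z^\top z/2}\big]$$
sends Hermite polynomials to monomials. Thus $H(\zeta,\zeta')=h((\zeta+\zeta')/\sqrt2)$ satisfies $\mathrm E|H|^2=\mathrm E|g|^2$. Moreover,
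$$f(S)=\mathrm E_\zeta\,H\big(\zeta,\ (I-M(S))^{-1}M(S)\bar\zeta\big).\tag{3.5}$$
To check this, take $g=e^{a^\top\xi-a^\top a/2}$. Both sides equal $\exp(\frac12a^\top(I-M)^{-1}Ma)$, and differentiating in $a$ at 0 gives all polynomials.

The real and imaginary parts of $K\bar\zeta$ are independent copies of $X$. Split each into its projection onto the operator norm ball of radius $C\sqrt N$ and a remainder. Let $D_\zeta$ be the joint Frobenius norm of the two remainders. Then $M(S)\bar\zeta=u(S)+v(S)$, where $u$ and $v$ are complex linear and
$$|u(S)|\le C\sqrt N\,|S|,\qquad|v(S)|\le CD_\zeta\|S\|.$$
The function $D_\zeta$ is $C$-Lipschitz in $\zeta$, and $\mathrm ED_\zeta^2\le C$ by (G1). So (G2) gives $\mathrm Ee^{\varepsilon D_\zeta^2}\le C$.

Fix $\zeta$ and define
$$\Phi(S_1,S_2)=H\big(\zeta,\ (I-M(S_2))^{-1}(u(S_1)+v(S_2))\big).$$
Let $S'$ be an independent copy of $S$. On $\Omega$, the mean value property shows that $\Phi(S,S)$ is the average of $\Phi(S+S',S-S')$ over $S'$, conditioned on $\|S'\|\le r$. Without the conditioning, $S_1=S+S'$ and $S_2=S-S'$ are independent. Therefore
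$$\mathrm E_\Omega|\Phi(S,S)|^2\le4\sup_{\|S_2\|\le2r}\mathrm E_{S_1}|\Phi(S_1,S_2)|^2.$$
For fixed $S_2$, the second argument of $H$ is a circular Gaussian vector plus a constant $v_0$. Its covariance is at most $(CN/n)I\preceq I/2$, and $|v_0|\le CrD_\zeta$.

By Jensen's inequality, raising the covariance to $I/2$ can only increase the mean square of a holomorphic polynomial. Every such polynomial $P$ also satisfies $|P(z)|^2\le e^{|z|^2}\mathrm E|P(\zeta')|^2$. Applying this to $z\mapsto H(\zeta,(\zeta''+z)/\sqrt2)$ at $z=\sqrt2v_0$, with $\zeta''$ another independent copy, we obtain
$$\mathrm E_\Omega|\Phi(S,S)|^2\le4e^{Cr^2D_\zeta^2}\,\mathrm E_{\zeta'}|H(\zeta,\zeta')|^2.$$
Now (3.5), Minkowski's inequality and the Cauchy–Schwarz inequality in $\zeta$ give (3.3) for small $r$. The last assertion follows from orthogonality and (3.4). ∎

## 4 Derivation of the Total Variation Bounds

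We now prove Theorem 1.1. By (c), we may assume that $N$ is large.

### 4.1 The upper bound

Take $n=\varepsilon_1N$ and put $\sigma=\sigma(n/2)+1/N$. We must show that $\mathrm{TV}_T\le C\sigma$, so we may assume that $\sigma$ is small. A small radius $r$, depending only on $\kappa$, is fixed in Steps 2 and 3. Assumption (c) then ensures $T\le\varepsilon_0nr^2$.

**Step 1: reduction to a multiplier.** By (b), $X$ is the sum of a Gaussian matrix $X'$ and an independent standard Gaussian matrix. Given $X'$, rotate its columns into the first $T$ coordinates. This shows that $G$ has the law of an independent sum of some matrix and $W_{N-T}$.

Let $Q_A,Q_B$ be the laws of the first summand. The ratio of their characteristic functions is $e^{\Psi(iY)}$. By Lemma 3.1,
$$\mathrm{TV}_T\le\|Q_B*\gamma-Q_A*\gamma\|_{L^1}+Ce^{-\varepsilon N}.$$
Suppose that $\chi$ is entire and that $f_0=\chi-1$ and $f_1=\chi e^\Psi-1$ are bounded on the tube. Comparing Fourier transforms gives
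$$Q_B*\gamma-Q_A*\gamma=Q_A*\nu_{f_1}-Q_B*\nu_{f_0}.$$
By Lemma 3.2, it suffices to find such a $\chi$ with
$$\mathrm E|f_j(U_r+iY)|^2\le C\sigma^2,\qquad j=0,1.\tag{4.1}$$

**Step 2: an exponential moment.** Write $\Psi_{\ge3}=\Psi-\Psi_1-\Psi_2$, and define
$$\psi=\mathrm{Re}\big[(\Psi_1+\Psi_2)(U_r+iY)+\Psi_{\ge3}(U_r+iY_r)\big],$$
$$g=|\nabla(\Psi_1+\Psi_2)(U_r+iY)|+|\nabla\Psi_{\ge3}(U_r+iY_r)|.$$
Clipping is 1-Lipschitz, so $|\nabla\psi|\le g$. By (2.2),
$$|\nabla\Psi_\ell(S)|\le CN^{3/2}(4\kappa\|S\|)^{\ell-1},\qquad\|\nabla^2\Psi_\ell(S)\|\le C\ell N(4\kappa\|S\|)^{\ell-2},\tag{4.2}$$
the second bound holding for $\ell\ge2$. Also $\|\nabla^2\Psi_2\|\le\sqrt2\,d_2\le\sigma n$. Hence $g$ has Lipschitz constant at most $\sigma n+CNr\le n/8$, for small $r$ and $\sigma$.

There is no clipping on $\Omega$. Use orthogonality, then (2.1) for $\ell\le L$, and (4.2) with $4\kappa r\le e^{-2}$ for $\ell>L$. This gives
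$$\frac1n\mathrm E[g^2;\Omega]\le2\sum_{\ell\le L}\frac{\ell d_\ell^2}{n^\ell}+\frac C{N^2}\le C\sigma^2,\qquad\mathrm E[\psi;\Omega]=0.$$
Both $g$ and $|\psi|$ are at most $N^C(1+|Y|)^2$ everywhere, and $\mathrm P(\Omega^c)\le e^{-\varepsilon N}$. It follows that $\mathrm Eg^2/n\le C\sigma^2$ and $|\mathrm E\psi|\le C\sigma^2$.

Now apply both parts of (G2) in the standard coordinates $\sqrt{2n}\,(U,Y)$. In these coordinates $8g/\sqrt{2n}$ is $\frac12$-Lipschitz, so
$$\mathrm Ee^{t\psi}\le e^{C\sigma^2},\qquad0\le t\le8.\tag{4.3}$$

**Step 3: the cutoff.** Let $S_0=U_r+iY_r$, $E=Y-Y_r$ and $S_1=S_0+iE=U_r+iY$. Let $s_i$ be the singular values of $E$.

Along the segment from $S_0$ to $S_1$, the derivative of $\Psi_{\ge3}$ is a difference of two terms of the form $\frac i2\mathrm{tr}[M(E)M^2(I-M)^{-1}]$. We have $\|S_0\|\le2r$ and $\|(I-M)^{-1}\|\le2$. Hölder's inequality and (2.2) therefore give
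$$|\Psi_{\ge3}(S_1)-\Psi_{\ge3}(S_0)|\le C_1N\sum_i(r^2s_i+s_i^3),\tag{4.4}$$
with $C_1$ independent of $r$.

We offset the cubic growth by a quartic term. Set
$$\mu=\frac{8C_1^2N^2}n,\qquad J=\lceil8\mu(4r)^4\rceil,\qquad\pi(z)=\sum_{j=0}^J\frac{(\mu z^4)^j}{j!},\qquad\chi(S)=e^{-\mu\,\mathrm{tr}S^4}\det\pi(S).$$
For $|z|\le4r$ we have $|\mu z^4|\le J/8$, and hence
$$|e^{-\mu z^4}\pi(z)-1|\le e^{J/4}(e/8)^{J+1}\le2^{-J}.$$
Thus all $4J$ zeros of $\pi$ have modulus greater than $4r$. Multiplying over the eigenvalues of $S$ also gives
$$|\chi(S)-1|\le Ce^{-\varepsilon N}\qquad\text{for }\|S\|\le2r.\tag{4.5}$$

For each zero $z$ of $\pi$,
$$\Big|\frac{\det(S_1-z)}{\det(S_0-z)}\Big|=\big|\det(I+i(S_0-z)^{-1}E)\big|\le\exp\Big(\frac1{2r}\sum_is_i\Big).$$
Expanding $(S_0+iE)^4$ and using the inequalities of Hölder and Young,
$$\mathrm{Re}\,\mathrm{tr}(S_1^4-S_0^4)\ge\sum_i\big(\tfrac12s_i^4-Cr^3s_i\big).$$
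Together with (4.5), these bounds give, with an absolute $C_2$,
$$|\chi(S_1)|\le2\exp\sum_i\big(C_2\mu r^3s_i-\tfrac12\mu s_i^4\big).\tag{4.6}$$

Our choice of $\mu$ ensures $C_1Ns^3\le ns^2/16+\mu s^4/2$ for all $s\ge0$. Take $r$ so small that $C_1Nr^2+C_2\mu r^3\le nr/16$. Since $\sum_i(rs_i+s_i^2)\le D(Y)^2$, bounds (4.4) and (4.6) yield
$$|f_j(S_1)|\le1+2\exp\big(j\psi+nD(Y)^2/16\big),\qquad j=0,1.\tag{4.7}$$
On the tube, $e^\Psi$ grows at most polynomially. So (4.6) also shows that $f_0$ and $f_1$ are bounded there.

**Step 4: conclusion.** By (4.7), (4.3) and (2.3), $\mathrm E|f_j(S_1)|^4\le C$. Hence $\Omega^c$ contributes at most $Ce^{-\varepsilon N}$ to (4.1).

On $\Omega$ we have $S_1=S$. The mean value property gives $\mathrm E_\Omega e^\Psi=1$, so by (4.3),
$$\mathrm E_\Omega|e^\Psi-1|^2=\mathrm E_\Omega e^{2\psi}-1\le C\sigma^2.$$
With (4.5), this proves (4.1) and the upper bound.

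### 4.2 The lower bound

Now take $n$ and $r$ from Lemma 3.3. Let $P_A,P_B$ be the laws of $G$, and suppose that $\alpha=1-\mathrm{TV}_T>0$. The probability measure $(P_A\wedge P_B)/\alpha$ has densities $g_A$ and $g_B$ with respect to $P_A$ and $P_B$. Each density has mean square at most $1/\alpha$.

The corresponding functions in Lemma 3.3 have a common numerator. Therefore
$$f_A=e^\Psi f_B,\qquad f_A(0)=f_B(0)=1.$$
Let $f$ be either of them. Subharmonicity on complex lines through 0 gives $\mathrm E_\Omega\log|f|\ge0$. By (3.3), $\mathrm E_\Omega\log^+|f|\le\frac12\log(1+C/\alpha)$. Hence $\mathrm E_\Omega\big|\log|f|\big|\le\log(1+C/\alpha)$, and
$$\mathrm E_\Omega|\mathrm{Re}\,\Psi|\le C\log(2/\alpha).$$
Since
$$\Psi_\ell(S)=\frac1\pi\int_0^{2\pi}e^{-i\ell\vartheta}\,\mathrm{Re}\,\Psi(e^{i\vartheta}S)\,d\vartheta,$$
a bound of the same form holds for $\mathrm E_\Omega|\Psi_\ell|$. By (3.4), $d_\ell\le(CN)^{\ell/2}\log(2/\alpha)$ for $\ell\le L$. After enlarging $C$ and summing, $\sigma(CN)\le\log(2/\alpha)$. This finishes the proof of Theorem 1.1. ∎

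## 5 Derivation of the Sample Size

From here on, constants may also depend on $q$. Note that $|\Delta_w|\le2N\kappa^{|w|}$ for all $A,B\in\mathcal M$.

**The upper bound in Theorem 1.2.** We may assume $T\le T^*/C\le N/C$. The covariance of $X$ is $\sum_hJ_h\otimes\Gamma_h$, where $(J_h)_{st}=1\{s-t=h\}$. Hence
$$\Psi_\ell(S)=\frac{\beta^{\ell-1}}\ell\sum_{|w|=\ell}\Delta_w\,\mathrm{tr}(S^\top J_{h_1}\cdots S^\top J_{h_\ell}),$$
with $\beta=2$ for real data and $\beta=1$ for complex data. Thus
$$|\nabla\Psi_\ell(S)|\le C^\ell\sqrt T\,\|S\|^{\ell-1}\max_{|w|=\ell}|\Delta_w|.$$
By (2.1) and (G1),
$$d_\ell^2\le\big(C(T+\ell)\big)^\ell\max_{|w|=\ell}|\Delta_w|^2.$$

In $\sigma(N/C)^2$, each term with $\ell\le\max(T,4)$ is therefore at most $(CT/T^*)^\ell$. The other terms sum to at most $\sum_{\ell\ge5}4N^2(CL/N)^\ell\le C/N^2$. Since $T/T^*\ge1/N$, Theorem 1.1 gives the bound.

**The variance of $\hat t_w$.** Let $T\le N$ and $\ell=|w|\le m$. We claim that
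$$\mathrm E\hat t_w=t_w,\qquad\mathrm E|\hat t_w-t_w|^2\le(CN/T)^\ell.\tag{5.1}$$
The blocks $(R_{a_j},\dots,R_{a_j+q})$ are independent, which gives the mean.

Each summand of $\hat t_w$ is a product of $\ell$ entries of $G$ that join $\ell$ distinct blocks in a cycle. A nonempty proper subproduct has mean zero, because some block occurs in it exactly once. So the corresponding mixed derivatives of $\phi$, and of $1/\phi$, vanish at 0.

Write $\hat t_w=P_w(G)$, and let $f$ be as in Lemma 3.3. Leibniz's rule now gives
$$P_w(\partial)f_\ell=\mathrm E[g(\hat t_w-t_w)].$$
Distinct monomials in $P_w$ are orthogonal and have norm at most 1. Each arises from at most $2\ell$ index tuples. The number of tuples is $m!/(m-\ell)!\ge(m/e)^\ell$, so $\|P_w\|_2^2\le2\ell(e/m)^\ell$. Take $g=\overline{\hat t_w-t_w}$. Then (2.1) and Lemma 3.3 prove (5.1).

**The confidence set.** Let $2q+1\le T\le N$ and $\lambda\ge C$. By Chebyshev's inequality and a union bound,
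$$\mathrm P_A(A\notin\mathcal C_\lambda)\le\sum_{\ell\ge1}\big((2q+1)C/\lambda\big)^\ell\le C/\lambda.\tag{5.2}$$

Suppose that $A,B\in\mathcal C_\lambda$. For $|w|=\ell\le m$ we have $|\Delta_w|\le2(\lambda N/T)^{\ell/2}$. For $\ell>m$ we have $\ell\ge2$ and $T\le(2q+1)\ell$, so
$$|\Delta_w|\le2N\kappa^\ell\le2(2q+1)\ell\kappa^\ell\,N/T\le(\lambda N/T)^{\ell/2}.$$
Consequently,
$$A,B\in\mathcal C_\lambda\quad\Longrightarrow\quad T^*(A,B)\ge T/(4\lambda).\tag{5.3}$$

**The lower bound in Theorem 1.2.** Put $\lambda=T/(5T^*)$. The bound is trivial unless $\lambda\ge C$. By (5.3), $A$ and $B$ cannot both belong to $\mathcal C_\lambda$. By (5.2), the event $\{A\in\mathcal C_\lambda\}$ has probability at least $1-C/\lambda$ under $A$, and at most $C/\lambda$ under $B$. ∎

**Proof of Theorem 1.3.** Put $\lambda=C'/\delta$. By (5.2), $A\in\mathcal C_\lambda$ with probability at least $1-\delta$. On this event, let $B\in\mathcal C_\lambda\cap\Theta$. By (5.3), (c) and Theorem 1.2,
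$$\mathrm{TV}_{T_0}(A,B)\le C\sqrt{4\lambda T_0/T}<1/3.$$

Regard $A$ and $B$ as fixed, and apply the estimator in (b) to a Haar rotated sample of size $T_0$. Under $B$, it is within $\eta$ of $\theta(B)$ with probability at least $2/3$. It is also within $\eta$ of $\theta(A)$ with probability greater than $1/3$. These two events intersect, so $\theta(A)$ and $\theta(B)$ are within $2\eta$ of each other. ∎

## 6 Determination of the Orders

We prove Theorem 1.4. Here $\Theta\subset\mathcal M$ with $\kappa=1+(q+1)b$, and constants depend on $q,a,b$.

**The lag.** We have $t_{(h,-h)}=|\Gamma_h|^2$. This vanishes for $h>q'$. For $h=q'\ge1$ it equals $|\Lambda_{q'}\Lambda_0^*|^2\ge k_0a^2$. Let $\hat q$ be the largest $h\in\{1,\dots,q\}$ with $|\hat t_{(h,-h)}|>k_0a^2/2$, or 0 if there is none. When $m\ge2$, (5.1) gives
$$\mathrm P(\hat q\ne q')\le C(c/k_0)^2.\tag{6.1}$$
If $c\le k_0/C$, then $m\ge2$ and this probability is at most $1/3$.

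For the converse, fix an $N\times2k_0$ matrix $\Lambda$ with $\Lambda^*\Lambda=aI$. Use it once with $(k,q')=(2k_0,0)$ and once with $(k,q')=(k_0,1)$. Then $\Delta_w=0$ for $|w|=1$, and $|\Delta_w|\le4k_0\kappa^{|w|}$ for all $w$. So $T/T^*\le Ck_0/c$. By Theorem 1.2, $\mathrm{TV}_T<1/3$ when $c\ge Ck_0$.

**The upper bound for $k$.** If $c>\sqrt{k_0}$, the estimator $\hat k=k_0$ suffices. Otherwise put $J=\lfloor\log k_0/(2\log c)\rfloor$. Then $T\ge\sqrt N$, so $m\ge\max(J,2)$. Let
$$P(x)=1-\Big(1-\frac{x-1}b\Big)^J.$$
Since $\Gamma_0=I+\Lambda\Lambda^*$,
$$|\mathrm{tr}\,P(\Gamma_0)-k(q'+1)|\le Ck_0(1-a/b)^J.$$
By (5.1), $\mathrm{tr}\,P(\Gamma_0)$ has a real unbiased estimator with standard deviation at most $(Cc)^{J/2}\le c^J\le\sqrt{k_0}$. Divide it by $\hat q+1$ and clip the result to $[k_0,2k_0]$. By (6.1), the risk is at most
$$Ck_0(1-a/b)^J+\sqrt{k_0}+C\le Ck_0^{\,1-1/(C\log c)}.$$

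**The lower bound for $k$.** We match moments, as is usual in support size problems (Wu and Yang, 2019). Put $J=\lceil4\log(2k_0)/\log c\rceil$ and $x_i=a+i(b-a)/J$ for $0\le i\le J$. Lagrange interpolation gives weights $\beta_i$ with $\sum\beta_iP(x_i)=P(0)$ whenever $\deg P\le J$. They satisfy $\sum|\beta_i|\le C_3^J$, where $C_3=2eb/(b-a)$.

Let $t=\lfloor k_0/(2C_3^J)\rfloor$, and first suppose that $t\ge1$. Define integers $n_i$ by
$$n_0+\dots+n_i=\lfloor t(\beta_0+\dots+\beta_i)\rfloor.$$
Then $\sum n_i=t$ and $\sum|n_i|\le tC_3^J+J+1\le k_0$.

Take two models with $q'=0$. In both, $\Lambda^*\Lambda$ has $k_0$ eigenvalues equal to $a$. In addition, $B$ has $n_i^+$ eigenvalues equal to $x_i$, and $A$ has $n_i^-$ of them. The numbers of factors differ by $t$.

Only words consisting of zeros contribute. For such a word of length $\ell$,
$$\Delta_w=\sum_in_i\big((1+x_i)^\ell-1\big).$$
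For $\ell\le J$, this sum vanishes when $n_i$ is replaced by $t\beta_i$, so summation by parts gives $|\Delta_w|\le(1+b)^\ell$. For $\ell>J$ we have $|\Delta_w|\le k_0(1+b)^\ell$. Hence
$$T/T^*\le(1+b)^2k_0^{2/J}/c\le(1+b)^2/\sqrt c.$$

If $t=0$, compare $k_0$ with $k_0+1$ eigenvalues equal to $a$. The same bound on $T/T^*$ holds. In either case, Theorem 1.2 gives $\mathrm{TV}_T\le1/2$ for $c\ge C$. The two-point bound, applied to the Haar rotated models, shows that the minimax risk is at least
$$\tfrac14\max(t,1)\ge k_0/(16C_3^J)\ge C^{-1}k_0^{\,1-C/\log c}.\qquad∎$$
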